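# Grokking at the Information-Theoretic Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent with a small regularizer can memorize a training set and generalize much later, provided the training set is large enough. We determine how large it must be for low-rank matrix sensing. An $n\times n$ matrix of rank $r=o(n)$ has about $2rn$ degrees of freedom, whereas grokking under the nuclear norm needs $6rn$ Gaussian measurements. We prove that $(2+\varepsilon)rn$ measurements suffice, for every such matrix with bounded condition number. The algorithm is plain gradient descent with an explicit concave regularizer that is sharpened in finitely many stages. It does not know the rank, and it runs in polynomial time.

The result follows from a formula for the test error along the training path, valid for a class of regularizers. The formula also places the log-determinant heuristic within $1\%$ of the optimum. Finally, we show that depth lowers the sample size. For fixed rank, one residual layer trained with annealed weight decay reduces it from $6rn$ to at most $2.64\,rn$.

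## 1 Introduction

Grokking is generalization that arrives long after the training data have been fitted (Power et al., 2022). Notsawo, Dumas and Rabusseau (2025) argue that any small regularizer promoting a property of the target induces it, with a delay of order $1/(\alpha\beta)$ for step size $\alpha$ and regularization strength $\beta$. They analyze this for the $\ell_1$ and nuclear norms, and observe in experiments that depth allows generalization from fewer measurements.

Their thesis assumes that there are enough samples, and leaves open how many that is. For Gaussian matrix sensing, identifying the target takes $r(2n-r)$ measurements. The nuclear norm needs three times as many (Oymak and Hassibi, 2010; Amelunxen et al., 2014). Experiments have long suggested that concave penalties and deep factorizations close most of this gap (Mohan and Fazel, 2012; Kümmerle and Sigl, 2018; Arora et al., 2019; Chou et al., 2026). The guarantees we know for gradient methods hold only up to unspecified constant factors. We prove the following: *with a suitable regularizer, gradient descent groks a low-rank matrix essentially as soon as the data determine it.*

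Our contributions are as follows.

1. For a class of concave spectral regularizers, we prove memorization, a delay, and recovery after $\mathrm{poly}(n)/(\alpha\beta)$ steps. We also compute the test error along the way (Theorem 2.2).
2. One regularizer in the class attains the information-theoretic limit (Theorem 3.1).
3. The log-determinant penalty needs at most $1+1/128$ times that many samples (Theorem 3.2).
4. Residual linear networks of every depth $L\ge3$, trained with weight decay, recover the target from less than half of the samples needed at depth two (Theorem 3.3).

Section 2 presents the main theorem, Section 3 its consequences, and Section 4 its limitations. Related work and complete proofs are in the Appendix.

## 2 Learning Dynamics: Memorization and Graduated Regularization

Let $A^*\in\mathbb R^{n\times n}$ have rank $r$ and singular values $\theta_1\ge\theta_2\ge\cdots$. We observe $y^*=XA^*\in\mathbb R^N$, where the linear map $X$ has iid $\mathcal N(0,1/N)$ entries. Write $\|\cdot\|$ for the Euclidean and Frobenius norms, and set
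$$g(A)=\tfrac12\|XA-y^*\|^2,\qquad \delta=\frac N{rn}.$$

### 2.1 Motivating Example

Take $N=3rn$ and minimize $g+\beta\|\cdot\|_*$ with $\beta$ small. The data are memorized quickly. The late phase then reaches an interpolant whose nuclear norm is smaller than that of $A^*$, so the test error stays of order one forever.

A concave penalty charges less for large singular values, and can make $A^*$ a local minimizer. It can also create other local minimizers. We therefore start from the nuclear norm and increase the concavity gradually, following the graduated non-convexity idea of Blake and Zisserman (1987).

### 2.2 Theoretical Insights

**Definition 2.1 (Admissible profile).** Let $p:[0,\infty)\to(0,1]$ be smooth and non-increasing, with $p(0)=1$, $p(\infty)=0$ and $p''$ bounded. It is *admissible* if
$$\text{(H1)}\quad \frac{1-p(x)^2}{x}\ \text{ is non-increasing},\qquad\qquad \text{(H2)}\quad 1-p(x)^2\le x\,p(x).$$
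Its *threshold* is
$$\delta(p)=\sup_{x>0}\big\{2-w^2+4(p(x)-w)^2\big\},\qquad\text{where } w\in(0,1] \text{ solves } w+\frac1w=x+2p(x).$$

Letting $x\to\infty$ shows that $\delta(p)\ge2$. For a concavity $\gamma\ge0$ and a smoothing level $\mu\ge0$, define
$$\psi_\gamma(\sigma)=\int_0^\sigma p(\gamma t)\,dt,\qquad h_{\gamma,\mu}(A)=\sum_{i=1}^n\psi_\gamma\Big(\sqrt{\sigma_i(A)^2+\mu^2}\Big).$$
Thus $h_{0,0}$ is the nuclear norm. We run gradient descent from $A^{(0)}=0$, in stages of $T$ steps:
$$A^{(t+1)}=A^{(t)}-\alpha\nabla\big(g+\beta h_{\gamma(t),\mu}\big)(A^{(t)}),\qquad \gamma(t)=\frac\Gamma K\min\{\lfloor t/T\rfloor,K\}.\tag{1}$$

The test error is governed by a function of one variable. Put $y_s(\theta)=\theta+s^2/\theta$ if $\theta>s$, and $y_s(\theta)=2s$ otherwise. For $0<s\le1/\max(1,\gamma)$ let
$$\Phi_\gamma(s)=\frac{\delta s}4+\frac1r\sum_{i=1}^r\min_{\sigma\ge0}\Big\{\psi_\gamma(\sigma)+\frac{\sigma^2-2y_s(\theta_i)\sigma+\theta_i^2}{4s}\Big\}.\tag{2}$$
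Extend it to $s=0$ by continuity. It is strictly convex (Lemma C.1), and we call its minimizer $s_\gamma$.

**Theorem 2.2.** Fix an admissible $p$, $\varepsilon\in(0,1)$, $\kappa\ge1$ and $q\ge4$. There exist $\Gamma,K_0,C$, depending only on $(p,\varepsilon,\kappa)$, such that the following holds for every fixed $K\ge K_0$.

Let $n\to\infty$ with $1\le r=o(n)$, $\theta_1,\dots,\theta_r\in[1/\kappa,1]$, and $\delta(p)+\varepsilon\le\delta\le1/\varepsilon$. Run (1) with
$$\mu=n^{-q},\qquad 0<\alpha\le1/n,\qquad e^{-\sqrt n}\le\beta\le n^{-q-1},\qquad T=\big\lceil n^{4q+20}/(\alpha\beta)\big\rceil .$$
Then, with probability tending to one:

- For all $t\ge\alpha^{-1}\log(n/\beta)$, we have $\|XA^{(t)}-y^*\|\le2\beta n$. For all $t\le1/(n\alpha\beta)$, we have $\|A^{(t)}-A^*\|\ge(1-o(1))\|A^*\|$.
- For all $t\ge T$, we have $\big|\,\|A^{(t)}-A^*\|/\sqrt{\delta r}-s_{\gamma(t)}\big|\le CK^{-1/3}$.
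- For all $t\ge(K+1)T$, we have $\|A^{(t)}-A^*\|\le n^{2-q}$.

*Proof sketch.* By Gordon's inequality, an interpolant at distance $s\sqrt{\delta r}$ from $A^*$ has penalty at least $r\Phi_\gamma(s)-o(r)$. This creates a barrier that descent cannot cross. We then show that stationary points inside the barrier, with penalty near $r\min\Phi_\gamma$, attain that value.

To do so, we map a stationary point $A$ to $Y=A+\tau\nabla h(A)$ and count stationary points in the variable $Y$. An exact second-moment identity for the Hessian determinant bounds this count by the Gaussian law of "$A^*$ plus noise". Condition (H2) makes the remaining factor subexponential. Hence $Y$ must look like a typical noisy observation of $A^*$, which determines the penalty of $A$. A small increase of $\gamma$ keeps the iterate inside the barrier, and the argument repeats. The full proof is in Section C.1. ∎

**Memorization.** The data are fitted in $O(\alpha^{-1}\log(n/\beta))$ steps. The delay before generalization is $1/(\alpha\beta)$, from above and from below, up to factors polynomial in $n$. With $\alpha=1/n$ and $\beta=n^{-q-1}$, the whole run has polynomial length.

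**Generalization.** By Lemma C.1, $s_\gamma=0$ exactly when
$$N\ge n\sum_{i=1}^r\big(2+4p(\gamma\theta_i)^2\big).$$
At $\gamma=0$ this is the nuclear norm threshold $6rn$. As the penalty flattens, the cost of each singular value falls from $6n$ to $2n$. The condition $\delta>\delta(p)$ ensures that gradient descent can follow this path.

## 3 Beyond the Nuclear Norm

### 3.1 The Optimal Regularizer

**Theorem 3.1.** The profile $p(x)=(\sqrt{x^2+4}-x)/2$ is admissible and has $\delta(p)=2$. Hence, in the setting of Theorem 2.2, gradient descent groks $A^*$ from $(1+\varepsilon)\,r(2n-r)$ measurements, for every fixed $\varepsilon>0$.

*Proof.* We have $(1-p^2)/x=p$, which gives (H1) and (H2). Also $x+2p=p+1/p$, so $w=p$ and $\delta(p)=\sup(2-p^2)=2$. ∎

This sample size cannot be improved. If $N<r(2n-r)$, then $X$ almost surely maps the tangent space of the rank-$r$ matrices at $A^*$ onto $\mathbb R^N$. By the implicit function theorem, a continuum of rank-$r$ matrices then fits the data.

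The profile is chosen so that the inverse of $x\mapsto x+2p(x)$ is $y\mapsto\sqrt{y^2-4}$. This is the optimal singular value shrinker of Shabalin and Nobel (2013) and Gavish and Donoho (2017).

### 3.2 The Log-Determinant Heuristic

The penalty $\sum_i\log(1+\gamma\sigma_i/2)$ of Fazel, Hindi and Boyd (2003) corresponds, up to scaling, to $p(x)=2/(2+x)$.

**Theorem 3.2.** This profile is admissible and has $\delta(p)\le2+1/64$.

*Proof.* See Section C.2. ∎

### 3.3 Explicit Bias of the Depth

Let $L\ge3$ and $\ell=L-2$. Consider the residual linear network with $n\times n$ layers
$$A=W_{\rm out}(I+B_\ell)\cdots(I+B_1)W_{\rm in},$$
trained on $g+\beta H_\gamma$, where $H_\gamma$ is the weight decay
$$H_\gamma=\tfrac12\|W_{\rm in}\|^2+\tfrac12\|W_{\rm out}\|^2+\frac\ell\gamma\sum_{j=1}^\ell\|B_j\|^2 .$$

Stage $0$ holds $B_j=0$ and starts the outer layers from any bounded distribution with a density, at any scale. Stage $k=1,\dots,K$ uses $\gamma=k\Gamma/K$, so the weight decay on the residual layers is gradually lowered. It starts from a sufficiently small random perturbation, with a density, of the previous end point. Each stage runs gradient descent to convergence with a sufficiently small step size.

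Define a profile $p_L$ parametrically by
$$x=2\ell a(1+a)^{\ell+1},\qquad p_L(x)=(1+a)^{-\ell},\qquad a\ge0 .$$

**Theorem 3.3.** The profile $p_L$ is admissible, $\delta(p_L)$ is non-increasing in $L$, and $\delta(p_3)\le2.64$.

Moreover, fix $L,r,\kappa,\varepsilon$. There exist $\Gamma$ and $K$ such that the following holds as $n\to\infty$. If $\theta_1,\dots,\theta_r\in[1/\kappa,1]$, $\delta(p_L)+\varepsilon\le\delta\le1/\varepsilon$ and $e^{-\sqrt n}\le\beta\le n^{-5}$, then the trained network satisfies $\|A-A^*\|\le\beta n$ with probability tending to one.

*Proof.* See Section C.3. ∎

Numerically, $\delta(p_L)$ is about $2.6$ for $L=3$, about $2.4$ for $L=4$, and tends to about $2.14$. At depth two, weight decay induces the nuclear norm, whose threshold is $6$.

## 4 Discussion and Conclusion

In low-rank matrix sensing, grokking needs asymptotically no more data than identifiability does. The factor of three paid by the nuclear norm can be removed by the choice of regularizer, and most of it by depth with weight decay.

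Our results concern noiseless Gaussian measurements of square matrices with $r=o(n)$ and bounded condition number. They use a staged schedule, and the polynomial in $T$ is not optimized. Theorem 3.3 assumes fixed rank and gives no rate. The thresholds in Theorems 3.2 and 3.3 are sufficient, and we do not claim that they are necessary. Matrix completion and deep networks without skip connections are not covered.

---

# Appendix

## A Related Works

**Grokking.** The two-phase picture and the $1/(\alpha\beta)$ time scale appear in Lyu et al. (2024), Notsawo et al. (2025), Boursier et al. (2025) and Xu et al. (2026). These works do not locate the smallest sample size at which grokking is possible.

**Message passing.** The closest work is Romanov and Gavish (2018). They inserted the optimal shrinker into approximate message passing and found, through experiments and state evolution, a transition near the information-theoretic limit. State evolution is rigorous for Lipschitz denoisers (Berthier et al., 2020). The link between denoising risk and sample size is developed in Donoho et al. (2013). We take the shrinker and this principle from them. Our result concerns descent on a regularized loss, to which state evolution does not apply.

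**Gradient methods and concave penalties.** Stöger and Zhu (2025) and Li and Huang (2026) obtain sample sizes linear in $rn$ for factorized methods, up to constants. Martin et al. (2026) derive recovery thresholds for quadratic networks by non-rigorous methods. Continuation over concave rank surrogates was used by Mohan and Fazel (2012) and Malek-Mohammadi et al. (2014). Boix-Adsera (2025) showed that weight decay on linear residual networks induces penalties between the nuclear norm and the rank.

**Counting stationary points.** The Kac–Rice method was used to localize stationary points by Fan et al. (2021) and Montanari and Saeed (2026). Condition (H2) plays the role of the replicon condition in the latter work. Lemma C.2 is a growing-rank form of the outlier formula of Benaych-Georges and Nadakuditi (2012); see also Huang (2018).

## B Notations

Constants $c,C$ depend only on $(p,\varepsilon,\kappa)$. Terms $o(\cdot)$ are deterministic and uniform over the matrices under discussion. "Whp" means with probability tending to one.

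Set $M=N/n=\delta r$, $h_\gamma=h_{\gamma,0}$, $\Phi^*_\gamma=\min\Phi_\gamma$, and
$$s(A)=\frac{\|A-A^*\|}{\sqrt M},\qquad \mathcal E_\gamma(A)=\frac{h_\gamma(A)}r-\Phi_\gamma^* .$$
We call $\mathcal E_\gamma(A)$ the *excess*. A matrix is *feasible* if $\|X(A-A^*)\|\le1/n$. We fix $\Gamma$ with $9p(\Gamma/\kappa)^2\le\varepsilon/2$.

Given $s$, write $y_i=y_s(\theta_i)$, and let $\eta_i$ be the minimizer in (2). Then $\eta_i=0$ when $\theta_i\le s$, which includes all $i>r$. For every $i$,
$$\eta_i+2s\,p(\gamma\eta_i)=y_i .$$
With $\sigma_i=\sigma_i(A)$, define
$$Q_s(A)=Ms^2+\sum_{i=1}^n(\sigma_i^2-2y_i\sigma_i+\theta_i^2).$$

Let $Z$ be an $n\times n$ matrix with iid $\mathcal N(0,1/n)$ entries. For $Y=A^*+sZ$ and $e=\|A-A^*\|$, expanding squares gives
$$2\big(e^2-s\langle Z,A-A^*\rangle\big)=Q_s(A)+(e^2-Ms^2)+2\Big(\sum_iy_i\sigma_i-\langle Y,A\rangle\Big)+2s\langle Z,A^*\rangle.\tag{3}$$

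**The regularizer.** Condition (H1) says that $2xp|p'|\le1-p^2$. With (H2), this gives $|p'|\le1/2$. Hence $h_{\gamma,\mu}+\gamma\|\cdot\|^2/4$ is convex (Lewis, 1995), and subgradients of $h_{\gamma,\mu}$ are defined through this convex function. They have operator norm at most $1$. Also
$$0\le h_{\gamma,\mu}-h_\gamma\le n\mu,\qquad \|A\|_*\le h_\gamma(A)+\gamma\|A\|^2/4.$$

Let $\mathcal K=\{B:\|B\|^2\le C_0r,\ \|B\|_*\le C_0r\}$. We take $C_0$ so large that $s(A)\le1$ and $\mathcal E_\gamma(A)\le1$ imply $A\in\frac12\mathcal K$.

For $\tau\gamma<2$, the proximal map of $\tau h_{\gamma,\mu}$ inverts $A\mapsto A+\tau\partial h_{\gamma,\mu}(A)$. It acts on each singular value by a non-decreasing, $(1-\tau\gamma/2)^{-1}$-Lipschitz function. For $\mu=0$ this function vanishes on $[0,\tau]$. When $\tau\gamma$ stays away from $2$, strong convexity shows that smoothing changes it by $O(\sqrt\mu)$.

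**Gaussian comparison** (Gordon, 1985; Thrampoulidis et al., 2015). Let $S$ be compact, $\Psi$ continuous, and $\chi\sim\mathcal N(0,I_N/N)$ independent of $Z$. Put
$$P=\min_{B\in S}\{\|XB\|-\Psi(B)\},\qquad P'=\min_{B\in S}\big\{\big(\|\chi\|\|B\|-\langle Z,B\rangle/\sqrt M\big)_+-\Psi(B)\big\}.$$
Then $\mathbb P(P<t)\le2\mathbb P(P'\le t)$. If $S$ is convex and $\Psi=0$, then also $\mathbb P(P>t)\le2\mathbb P(P'\ge t)$. Chevet's inequality reads
$$\mathbb E\max_S\|XB\|\le\max_S\|B\|+\mathbb E\max_S\langle Z,B\rangle/\sqrt M.$$

## C Proofs

### C.1 Proof of Theorem 2.2

The proof uses Lemmas C.1–C.3 and Proposition C.4, which follow it. We work on the intersection of their events. Let $\Delta=\Gamma/K$, $\gamma_k=k\Delta$ and $f=g+\beta h_{\gamma,\mu}$.

**Memorization.** The residual $v_t=y^*-XA^{(t)}$ satisfies $v_{t+1}=(I-\alpha XX^\top)v_t+\alpha\beta X\nabla h$. By Lemma C.3(i),
$$\|v_{t+1}\|\le(1-\alpha)\|v_t\|+\alpha\beta n .$$
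This gives the training bound, and shows that all iterates with $t\ge T$ are feasible. The component of $A^{(t)}$ in $\ker X$ moves by at most $\alpha\beta\sqrt n$ per step. The component of $A^*$ in $\ker X$ has norm $(1-o(1))\|A^*\|$. This proves the first item.

The function $f$ is $n$-smooth, so each step lowers it by at least $\frac\alpha2\|\nabla f\|^2$. For $t\ge T$, steps have length $o(1)$ and $f/\beta=h_\gamma+O(n^{1-q})$. Thus the excess is non-increasing within a stage, up to $o(1)$.

Between stages the excess rises by at most $\Delta/4$. Indeed $h_\gamma$ decreases in $\gamma$, and $|\partial_\gamma\Phi_\gamma|\le1/4$ because $\eta_i\le1$.

**Stage 0.** Here $f$ is convex. Let $A'$ be the interpolant in Lemma C.3(vi). Then $f(A^{(T)})\le f(A')+\|A'\|^2/(2\alpha T)$, so $\mathcal E_0\le o(1)$ on the segment from $A'$ to $A^{(T)}$. By Lemmas C.1(b) and C.3(iv), this segment avoids the band $\bar s_0-c_1\le s\le\bar s_0$. Hence $s(A^{(T)})<\bar s_0-c_1$.

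**Later stages.** Let $d_k=\Phi_{\gamma_k}(0)-\Phi^*_{\gamma_k}=\int(\Phi_{\gamma_k}')_-$. By Lemma C.1(a), $d_k$ is non-increasing in $k$. Let $C_2=2+2/(c_0\sqrt\varepsilon)$, with $c_0$ from Proposition C.4. For small $\Delta$, we claim that at the end of stage $k$,
$$s<\bar s_{\gamma_k}-c_1,\qquad \mathcal E_{\gamma_k}\le\begin{cases}\Delta&\text{if }d_k>C_2\Delta,\\2C_2\Delta&\text{otherwise.}\end{cases}$$

Assume the claim for $k-1$. Throughout stage $k$ the excess is at most $3C_2\Delta<c_1/2$. The stage starts with $s\le\bar s_{\gamma_k}$. By Lemmas C.1(b) and C.3(iv), no iterate lies in the band, so $s<\bar s_{\gamma_k}-c_1$ throughout.

Since $f\le C\beta r$, the choice of $T$ gives an iterate $A$ in the stage with $\|\nabla f(A)\|\le\beta n^{-9-2q}$. Apply Proposition C.4 with $\xi=\Delta/2$. If $\mathcal E(A)<\Delta/2$, the claim follows. Otherwise $s(A)\le\mathcal E(A)/c_0$.

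In that case, stationarity gives $\langle\nabla h(A),A^*-A\rangle\ge-n^{-8-2q}$. By weak convexity,
$$h_\gamma(A)\le h_\gamma(A^*)+\Gamma\|A-A^*\|^2/4+2n^{1-q}.\tag{4}$$
As $r\Phi_\gamma(0)=h_\gamma(A^*)$, we get $\mathcal E(A)\le d_k+O(\Delta^2)+o(1)$. This proves the claim if $d_k\le C_2\Delta$.

If $d_k>C_2\Delta$, then also $d_{k-1}>C_2\Delta$, so $\mathcal E(A)\le2\Delta$. Considering only the first $r$ singular values gives $h_\gamma(A)\ge h_\gamma(A^*)-\sqrt r\|A-A^*\|$. Therefore $d_k\le\mathcal E(A)+\sqrt\delta\,s(A)\le C_2\Delta$, a contradiction. The claim is proved.

For all $t\ge T$ we now have $\Phi_\gamma(s(A^{(t)}))-\Phi^*_\gamma\le C\Delta$. Since $\Phi_\gamma''\ge cs$, the left side is at least $c|s(A^{(t)})-s_\gamma|^3$. This proves the second item.

**Recovery.** The choice of $\Gamma$ gives $\Phi_\Gamma'(0)>0$, so $s_\Gamma=0$. For $t\ge KT$, the error $e=\|A^{(t)}-A^*\|$ is thus at most $C\Delta^{1/3}\sqrt r$. For small $\Delta$, Lemma C.3(v) gives
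$$h_\Gamma(A^{(t)})-h_\Gamma(A^*)\ge c\sqrt r\,e-C\sqrt r\,\|v_t\|.\tag{5}$$
At the nearly stationary iterate of stage $K$, (4) and (5) give $e\le Cn^{1-q}$. Then (4) gives $h_\Gamma\le h_\Gamma(A^*)+Cn^{1-q}$ there. This bound persists at all later times because $f$ decreases, and (5) yields the third item. ∎

#### The scalar potential

Define
$$\rho_\gamma(s)=\frac1{rs^2}\sum_{i\le r}\big(\theta_i^2-2\eta_i(\theta_i-s^2/\theta_i)+\eta_i^2\big).$$

**Lemma C.1.** Let $\gamma\in[0,\Gamma]$.

(a) We have $\eta_i\le\theta_i$, $\Phi_\gamma'=(\delta-\rho_\gamma)/4$, and $\Phi_\gamma''(s)\ge cs$ almost everywhere. Moreover $\rho_\gamma(s)$ is non-increasing in $\gamma$, and $\rho_\gamma(0+)=\frac1r\sum_{i\le r}(2+4p(\gamma\theta_i)^2)$.

(b) There are $\varepsilon_0,c_1>0$ such that, with $\bar s_\gamma=(1-\varepsilon_0)/\max(1,\gamma)$, we have $s_\gamma<\bar s_\gamma-c_1$ and $\Phi_\gamma\ge\Phi_\gamma^*+c_1$ on $[\bar s_\gamma-c_1,\bar s_\gamma]$.

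(c) For $0<s\le\bar s_\gamma$ and every $A$, with singular values $\sigma$,
$$\frac{\varepsilon_0\|\sigma-\eta\|^2}{4s}\le h_\gamma(A)+\frac{Q_s(A)}{4s}-r\Phi_\gamma(s)\le\frac{\|\sigma-\eta\|^2}{4s},\tag{6}$$
$$Q_s(A)\ge\varepsilon s^2r-4s\sum_{i\le n}(\sigma_i-\eta_i)_+.\tag{7}$$

*Proof.* (a) The formula for $\Phi'$ follows from the envelope theorem. An index with $\theta\le s$ contributes $\theta^2/s^2$ to $r\rho$.

For $\theta>s$, put $w=s/\theta$ and $P=p(\gamma\eta)$. Then $\eta=\theta(1+w^2-2wP)$, and the contribution is
$$R=2-w^2+4(P-w)^2.$$
By (H2) and $\gamma s\le1$, we have $\eta\ge s(1-P^2)/P$. Hence $w+1/w=\eta/s+2P\ge P+1/P$, that is, $w\le P$. It follows that $\theta(1-P^2)\le\eta\le\theta$.

Let $a=\gamma|p'(\gamma\eta)|$. Differentiating with $\theta$ fixed gives
$$1-\frac{dP}{dw}=\frac{1-2a\theta P}{1-2as}.$$
This is nonnegative, because (H1) gives $2a\theta P\le\theta(1-P^2)/\eta\le1$. So $dR/dw\le-2w$. Together with the formula for $\theta\le s$, this gives $\Phi''\ge cs$. Increasing $\gamma$ increases $\eta$ and lowers $P$, and so lowers $R$.

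(b) At $s=1/\max(1,\gamma)$, each contribution is at most $\delta(p)$, by Definition 2.1. The map $x+2p(x)$ is strictly increasing. Indeed, $|p'|=1/2$ on an interval would force equality in both (H1) and (H2), and hence $p'=0$. The contributions are therefore continuous in $(\gamma,\theta,s)$ up to this endpoint.

By compactness, there is $\varepsilon_0$ such that $\rho_\gamma(s)\le\delta-\varepsilon/2$ whenever $s\max(1,\gamma)\ge1-2\varepsilon_0$. Integrating $\Phi'\ge\varepsilon/8$ gives (b).

(c) The $i$-th objective in (2) has zero derivative at $\eta_i$, also for $i>r$. Its second derivative lies in $[(1-\gamma s)/(2s),1/(2s)]$. This gives (6).

For $\theta>s$,
$$\sigma^2-2y\sigma+\theta^2=(\sigma-\theta)^2-2s^2\sigma/\theta\ge-2s^2-2s(\sigma-\eta)_+.$$
For $\theta\le s$, the left side is at least $-4s\sigma$. Summing and using $\delta\ge2+\varepsilon$ gives (7). ∎

#### Gaussian estimates

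For $\iota>0$, let $\mathcal T_\iota$ be the event that $|\langle Z,A^*\rangle|\le\iota r$ and
$$\sum_{i\le2r}\Big(\sigma_i\big((1+t)A^*+sZ\big)-y_s\big((1+t)\theta_i\big)\Big)^2\le\iota^2r\qquad\text{for }t\in\{0,\pm\sqrt\iota\}.$$

**Lemma C.2.** Let $s\le1$ be bounded away from zero, and let $Y=A^*+sZ$. Constants may depend on the lower bound for $s$.

(a) For any $k=o(n)$, $\max_{i\le k}|\sigma_i(Y)-y_i|\to0$ in probability. Also $\mathbb P(\mathcal T_\iota^c)\le e^{-c\iota^2N}$ for large $n$.

(b) On $\mathcal T_\iota$, we have $\sigma_{2r}(Y)\le2s+\iota$, and every $A\in\mathcal K$ satisfies $\langle Y,A\rangle\le\sum y_i\sigma_i+C\iota r$.

(c) If in addition $\langle Y,A\rangle\ge\sum y_i\sigma_i-C\iota r$ and $\|\sigma-\eta\|^2\le C\iota r$, then
$$\|A-A^*\|^2=rs^2\rho_\gamma(s)+O(\sqrt\iota\,r).$$

*Proof.* (a) Let $\mathbf Z$ be the symmetric dilation of $Z$. Write the dilation of $A^*$ as $V\Theta V^\top$, where $V$ has $2r$ orthonormal columns and $\Theta=\operatorname{diag}(\pm\theta_i)$.

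Fix $\theta>s$ and $y=y_s(\theta)$, and let $S=V^\top(y-s\mathbf Z)^{-1}V$. By rotation invariance, the quarter-circle law and Gaussian concentration, each fixed unit quadratic form of $S$ is within $\iota$ of $1/\theta$, except with probability $e^{-\Omega(n)}$. A net of size $9^{2r}=e^{o(n)}$ gives $\|S-I/\theta\|_{\rm op}\to0$.

The number of singular values of $Y$ above $y$ equals the number of eigenvalues of $S^{1/2}\Theta S^{1/2}$ above $1$. A finite grid of values $\theta$ therefore locates all singular values above $2s$. The quarter-circle law gives $\sigma_k(Y)\ge2s-o(1)$. This proves the first assertion, which also applies to $(1+t)A^*$. The second follows by Gaussian concentration, since the vector of singular values is $1$-Lipschitz.

(b) The first bound comes from the terms $r<i\le2r$ in the definition of $\mathcal T_\iota$. The second then follows from von Neumann's trace inequality.

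(c) Apply the same bound to $Y+tA^*$, subtract the lower bound on $\langle Y,A\rangle$, and divide by $t=\pm\sqrt\iota$. Since $y_s$ has a Lipschitz derivative,
$$\langle A^*,A\rangle=\sum_i\sigma_i\theta_iy_s'(\theta_i)+O(\sqrt\iota\,r).$$
Now replace $\sigma$ by $\eta$ and expand $\|A-A^*\|^2$. ∎

**Lemma C.3.** Whp, the following hold.

(i) $I\preceq XX^\top\preceq0.6\,nI$, and the projection of $A^*$ on $\ker X$ has norm $(1-o(1))\|A^*\|$.

(ii) Uniformly over unit vectors $v$, the singular value distribution of $\sqrt M\,X^\top v$ converges to the quarter-circle law on $[0,2]$.

(iii) $\|XB\|\le\|B\|+2\|B\|_*/\sqrt M+o(\sqrt r)$ for all $B\in\mathcal K$.

(iv) If $A\in\mathcal K$, $\|X(A-A^*)\|\le2/n$ and $s=s(A)\le\bar s_\gamma$, then $Q_s(A)\le o(r)$ and $h_\gamma(A)\ge r\Phi_\gamma(s)-o(r)$.

(v) For all $B$, $\ h_\Gamma(A^*+B)-h_\Gamma(A^*)\ge c\sqrt r\|B\|-C\sqrt r\|XB\|-\Gamma\|B\|^2/4$.

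(vi) Some $A'$ has $XA'=y^*$, $\mathcal E_0(A')\le o(1)$ and $s(A')\le s_0+o(1)$.

*Proof.* (i) Since $N=o(n^2)$, we have $XX^\top=(n^2/N)(I+o(1))$. The row space of $X$ is a uniformly random subspace of dimension $o(n^2)$.

(ii) For fixed $v$, the matrix has the law of $Z$. Its Lipschitz spectral averages concentrate with probability $1-e^{-\Omega(n^2)}$. Changing $v$ by $\iota$ changes them by $O(\iota)$, and an $\iota$-net has size $e^{o(n^2)}$.

(iii) Apply Chevet's inequality and concentration to $\{\|B\|\le a\sqrt r,\ \|B\|_*\le br\}$, for a finite grid of pairs $(a,b)$.

(iv) First let $s$ be bounded away from zero, and put $e=s\sqrt M$. By (3) and Lemma C.2(b), applied on a finite grid of $s$,
$$e-\langle Z,A-A^*\rangle/\sqrt M\ge Q_s(A)/(2e)-o(\sqrt r).$$
Gaussian comparison gives the same lower bound for $\|X(A-A^*)\|$. So $Q_s(A)\le o(r)$, and (6) gives the bound on $h_\gamma$.

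For small $s$, both bounds hold deterministically with error $Csr$. This uses $|y_i-\theta_i|\le2s$ and $h_\gamma(A)\ge h_\gamma(A^*)-\sqrt r\,e$. Let the cutoff on $s$ tend slowly to zero.

(v) Let $\Pi$ project on the tangent space of the rank-$r$ matrices at $A^*=\sum\theta_iu_iv_i^\top$. Put
$$S=\sum_{i\le r}p(\Gamma\theta_i)u_iv_i^\top,\qquad J(B)=\langle S,B\rangle+\|\Pi^\perp B\|_*.$$
By weak convexity, the left side of (v) is at least $J(B)-\Gamma\|B\|^2/4$. When $\|Z\|_{\rm op}\le3$,
$$\langle Z,B\rangle\le3J(B)+\|\Pi Z-3S\|\,\|B\|.$$
Also $\|\Pi Z-3S\|^2=2r+9\|S\|^2+o(r)\le(\delta-\varepsilon/3)r$. Gaussian comparison on the unit sphere gives $\|XB\|\ge c\|B\|-3J(B)/\sqrt M$, which is (v).

(vi) If $s_0=0$, take $A'=A^*$. Otherwise let $s=s_0$, so that $\rho_0(s)=\delta$. Let $Q^0$ be the value of $Q_s$ at singular values $\eta$. By (7), $0<Q^0=O(r)$.

Choose $r\ll k\ll n$. Let $A$ have the singular vectors of $Y=A^*+sZ$, with singular values $\eta_i+Q^0/(4sk)$ for $i\le k$ and zero beyond. Then $Q_s(A)=o(r)$ and $\|\sigma-\eta\|^2=o(r)$. By (6), $\mathcal E_0(A)=o(1)$.

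By Lemma C.2, $e^2=Ms^2+o(r)$. By (3), $e-\langle Z,A-A^*\rangle/\sqrt M=o(\sqrt r)$. The convex case of Gaussian comparison now gives a matrix with $\mathcal E_0\le o(1)$, $s\le s_0+o(1)$ and residual $o(\sqrt r)$. Its projection on $\{XA=y^*\}$ moves it by $o(\sqrt{rN}/n)$ in Frobenius norm, hence by $o(r)$ in nuclear norm. ∎

#### Stationary points

Call $A$ *stationary* if $\mu=n^{-q}$ and $\|\nabla f(A)\|\le\beta n^{-9-2q}$, or if $\mu=0$ and $0\in\partial f(A)$. The second case is needed for Theorem 3.3.

**Proposition C.4.** There is $c_0>0$ such that, for each fixed $\gamma\in[0,\Gamma]$ and $\xi>0$, whp no feasible stationary matrix $A\in\frac12\mathcal K$ satisfies
$$s(A)\le\bar s_\gamma-c_1,\qquad \xi\le\mathcal E_\gamma(A)\le c_0\,s(A).$$

*Proof.* Such a matrix has $s\ge\xi/c_0$. After Step 1, constants may also depend on $\xi$.

**Step 1: localization.** Work on the event of Lemma C.3, and suppose $A_0$ is such a matrix. Let $A$ be within $n^{-3}$ of $A_0$, and put $s=s(A)$, $E=A^*-A$, $e=\|E\|$ and $v=XE$. Suppose some $G\in\partial h_{\gamma,\mu}(A)$ satisfies $\|X^\top v-\beta G\|\le\beta n^{-3}$.

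By (6) and Lemma C.3(iv), $\|\sigma-\eta\|\le\vartheta s\sqrt r$, where $\vartheta=\sqrt{5c_0/\varepsilon_0}$. Let $A_>$ be $A$ minus its best rank-$r$ approximation. For small $c_0$, (7) gives
$$\|A_>\|_*\ge\varepsilon sr/8,\qquad\|A_>\|\le\vartheta s\sqrt r .$$
Therefore
$$\langle G,A_>\rangle\ge\|A_>\|_*-\Gamma\|A_>\|^2/2-n\mu\ge(1-C\vartheta)\|A_>\|_* .$$
In particular $v\ne0$, and we may set $\tau=\beta e/\|v\|$. Lemma C.3(iii) gives, for all $B\in\mathcal K$,
$$\tau\langle G,B\rangle\le2s\|B\|_*+s\sqrt M\|B\|+o(r)+o(\tau).$$
Taking $B=A_>$ shows that $\tau\le2s(1+C\vartheta)$. We fix $c_0$ so that this implies $\tau\le3$ and $\tau\gamma\le2-\varepsilon_0$.

By Lemma C.3(ii), the singular values of $\tau G$ follow the quarter-circle law on $[0,2s]$. Since $\|G\|_{\rm op}\le1$, we also have $\tau\ge2s-o(1)$.

Round $(s,\tau)$ to the nearest point of a grid of mesh $n^{-3}$, and let $Y=A+\tau G$. Then $Y$ lies in the deterministic set $\mathcal Y_{s,\tau}$ defined by the following conditions, in which $A=\operatorname{prox}_{\tau h}(Y)$.

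- **(Y1)** $A\in\mathcal K$, $|s(A)-s|\le n^{-3}$, $Q_s(A)\le o(r)$, $\mathcal E_\gamma(A)\ge\xi/2$, and $\langle Y-A,E\rangle=o(r)$.
- **(Y2)** The singular value distribution of $Y$ is $o(1)$-close to the quarter-circle law on $[0,2s]$.
- **(Y3)** $\langle Y-A,B\rangle\le2s\|B\|_*+s\sqrt M\|B\|+o(r)$ for all $B\in\mathcal K$.

The last condition in (Y1) holds because $\langle G,E\rangle=\|v\|^2/\beta+o(1)=o(1)$. Condition (Y2) holds because $\|A\|^2=o(n)$.

**Step 2: a counting integral.** Fix a grid point. Put $b=\beta/\tau$ and $D=\nabla\operatorname{prox}_{\tau h}(Y)$, which is symmetric with $0\preceq D\preceq C$. Define
$$F(Y)=X^\top XE-b(Y-A),\qquad W(Y)=\big|\det\big((X^\top X+\mathrm i\nu)D+b(I-D)\big)\big|,$$
$$I_{s,\tau}=\int_{\mathcal Y_{s,\tau}}\mathbf 1_{\mathcal C}\,k_\omega(F(Y))\,W(Y)\,dY .$$
Here $k_\omega$ is the $\mathcal N(0,\omega^2I)$ density on $\mathbb R^{n\times n}$. The condition $\mathcal C$ is that $\|F\|\le\beta n^{-3}$ and $|\beta e/\|v\|-\tau|\le n^{-3}$. We claim that the existence of $A_0$ forces $\sum I_{s,\tau}\ge c$.

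*The case $\mu>0$.* Take $\nu=\beta n^{-2}$ and $\omega=\beta n^{-8-2q}$. We have $F=-\nabla f(A)$ and $W\,dY=|\det(\nabla^2f+\mathrm i\nu)|\,dA$. By the divided-difference formula for derivatives of trace functions, the third derivative of $f$ is at most $C\beta/\mu^2$.

Let $S=\nabla^2f(A_0)$, and consider $A=A_0+U$ with $\|SU\|^2+\nu^2\|U\|^2\le4n^2\omega^2$. On this ellipsoid,
$$\|\nabla f(A)-SU\|\le C\omega/n,\qquad\|\nabla^2f(A)-S\|_{\rm op}\le\nu/n^2 .$$
Hence $k_\omega(\nabla f)\,|\det(\nabla^2f+\mathrm i\nu)|$ is at least a constant times the density of $\mathcal N(0,\omega^2(S^2+\nu^2)^{-1})$ at $U$. This law gives the ellipsoid mass at least $3/4$. By Step 1, each point of the ellipsoid is counted in some $I_{s,\tau}$, and the claim follows.

*The case $\mu=0$.* Take $\nu=0$ and let $\omega\to0$. The proximal map is smooth on each manifold of matrices with exactly $j$ singular values equal to $\tau$. For fixed $Y$, the map $X\mapsto F$ is a submersion wherever $v\ne0$. Indeed, the variation $va^\top$ changes $F$ by $\|v\|^2a+\langle a,E\rangle X^\top v$, which is an invertible function of $a$.

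By parametric transversality, almost surely every zero with $v\neq0$ has $j=0$ and an invertible Jacobian. Thus $\liminf_{\omega\to0}\sum I_{s,\tau}\ge1$. The bounds below are uniform in $\omega$, so Fatou's lemma covers this case.

**Step 3: the expectation.** Fix $Y\in\mathcal Y_{s,\tau}$, and let $d=n^2$ and $z=X^\top v$. Then $\langle z,E\rangle=\|v\|^2$ has law $e^2\chi^2_N/N$. Given $v$, the part of $z$ orthogonal to $E$ has iid $\mathcal N(0,\|v\|^2/N)$ coordinates. By Stirling's formula, the density of $z$ on $\mathcal C$ is at most
$$\exp\Big(\frac N2+o(N)\Big)\Big(\frac{\|v\|}e\Big)^N\Big(\frac{2\pi\|v\|^2}N\Big)^{-d/2}\exp\Big(-\frac{N\|z\|^2}{2\|v\|^2}\Big).$$
Factors polynomial in $n$ and $1/\beta$ have been absorbed in $o(N)$.

On $\mathcal C$ we may replace $\|v\|$ by $be$, $z$ by $b(Y-A)$, and $e^2$ by $Ms^2$, at a cost $\exp(o(N))$. By (Y1),
$$\|Y-A\|^2=\|Y-A^*\|^2-e^2+o(r).$$
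Let $\varphi$ be the density of $A^*+sZ$. The density of $z$ is therefore at most
$$b^{N-d}\exp(N+o(N))\,\varphi(Y).\tag{8}$$

Given $(v,z)$, the map $X$ has the law of $X_1=vz^\top/\|v\|^2+P_v^\perp X_0P_E^\perp$. Here $X_0$ is an independent copy of $X$, and $P_v^\perp,P_E^\perp$ project off $v$ and $E$. Let $X_t=X_0+t(X_1-X_0)$. Since $X_1-X_0$ has rank at most $2$, the determinant in $W$ is a polynomial of degree at most $4$ in $t$.

For $0\le t\le n^{-3}$, the Gaussian matrix $X_t$ has a mean of norm at most $Ct\sqrt n$. Its variances, in suitable bases, are $(1+O(t))/N$. So its $\chi^2$-divergence from $X_0$ is bounded. Cauchy–Schwarz and Lagrange interpolation from five equally spaced such $t$ give
$$\mathbb E[W\mid v,z]\le Cn^{12}\,(\mathbb E\,W^2)^{1/2},$$
where the expectation on the right is unconditional.

Combine this with (8) and Lemma C.5. The factors $b^{N-d}\exp(N)$ cancel, leaving
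$$\mathbb E\,I_{s,\tau}\le\exp(o(N))\int_{\mathcal Y_{s,\tau}}\exp\big(2[\operatorname{tr}(D^2-D)]_+\big)\,\varphi(Y)\,dY .$$
By Cauchy–Schwarz and Lemma C.6,
$$\mathbb E\,I_{s,\tau}\le\exp(o(N))\;\mathbb P\big(A^*+sZ\in\mathcal Y_{s,\tau}\big)^{1/2}.\tag{9}$$

**Step 4: the set $\mathcal Y_{s,\tau}$ is atypical.** Suppose that $Y=A^*+sZ\in\mathcal Y_{s,\tau}$ and that $\mathcal T_\iota$ holds. Since $\tau\ge2s-o(1)$,
$$\sigma_i\le\eta_i+C|\sigma_i(Y)-y_i|+o(1)\qquad(i\le2r).$$
If $\tau>2s+\iota$, then $\sigma_i=O(\sqrt\mu)$ for all $i>2r$. In that case $\sum(\sigma_i-\eta_i)_+\le C\iota r$, which contradicts (7) and (Y1) for small $\iota$. So $|\tau-2s|\le\iota$.

For $i>2r$ we then have $\sigma_i\le C\iota$. Moreover, either $|\sigma_i(Y)-2s|\le\iota$ or $\sigma_i=O(\sqrt\mu)$. Since $\|A\|_*\le C_0r$, and $A$ shares its singular vectors with $Y$,
$$\|\sigma-\eta\|^2\le C\iota r,\qquad\Big|\langle Y,A\rangle-\sum y_i\sigma_i\Big|\le C\iota r .$$
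Lemma C.2(c) gives $\rho_\gamma(s)=\delta+O(\sqrt\iota)$. By convexity, $\Phi_\gamma(s)\le\Phi^*_\gamma+O(\sqrt\iota)$.

The left side of (3) equals $2\langle Y-A,E\rangle=o(r)$, so $Q_s(A)=O(\iota r)$. By (6), $\mathcal E_\gamma(A)=O(\sqrt\iota)$. For small $\iota$ this contradicts (Y1).

The probability in (9) is thus at most $\mathbb P(\mathcal T_\iota^c)\le\exp(-cN)$. There are $O(n^6)$ grid points, and Markov's inequality finishes the proof. ∎

**Lemma C.5.** Let $0\preceq D\preceq C$ be a fixed symmetric operator on $\mathbb R^d$, and let $0\le\nu\le Cb/d$. Then
$$(\mathbb E\,W^2)^{1/2}\le CN^2\,b^{d-N}\exp\big(-N+Nb+2[\operatorname{tr}(D^2-D)]_+\big).$$

*Proof.* By rotation invariance, take $D$ diagonal. Put $B_j=b(1-D_j)+\mathrm i\nu D_j$, and write $D_S,B_S$ for products over a set $S$. Expansion in principal minors and the Cauchy–Binet formula give
$$\det(X^\top XD+B)=\sum_{k=0}^Nb^{-k}\sum_{|J|=k}\ \sum_{|S|=k}a_S\det(X_{J,S})^2,\qquad a_S=b^kD_SB_{S^c}.$$

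Let $|S\setminus S'|=j$. Applying Gram–Schmidt to the shared columns first,
$$N^{2k}\,\mathbb E\det(X_{J,S})^2\det(X_{J,S'})^2=(j!)^2\prod_{i=j+1}^ki(i+2)=k!\,(k+2)!\int_0^1t^j(1-t)\,dt .$$
If $\zeta_1,\dots,\zeta_d$ are iid signs with mean $\sqrt t$, then $t^j=\mathbb E\,\zeta_S\zeta_{S'}$. So the sum over $S$ has $L^2$ norm at most
$$N^{-k}k!\,(k+2)\max_t\Big\|\sum_{|S|=k}a_S\zeta_S\Big\|_{L^2}.$$

The last sum is a Fourier coefficient in $\phi$ of $\prod_j(B_j+\exp(\mathrm i\phi)\zeta_jbD_j)$. The mean squared modulus of this product is
$$b^{2d}\prod_j\Big(1+2(1-\sqrt t\cos\phi)(D_j^2-D_j)+O(1/d)\Big)\le Cb^{2d}\exp\big(4[\operatorname{tr}(D^2-D)]_+\big).$$
Finally,
$$\sum_k\binom Nkk!\,(Nb)^{-k}\le N!\,(Nb)^{-N}\exp(Nb),$$
and Stirling's formula concludes. ∎

**Lemma C.6.** For each grid point of Step 1,
$$\int_{\mathcal Y_{s,\tau}}\exp\big(4[\operatorname{tr}(D^2-D)]_+\big)\,\varphi\,dY\le\exp(o(N)).$$

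*Proof.* Write $\lambda_i=\sigma_i(Y)$ and $\sigma_i=\sigma_i(A)$. For almost every $Y$, the eigenvalues of $D$ are the scalar derivatives $d\sigma_i/d\lambda_i$ and the quotients
$$\frac{\sigma_i-\sigma_j}{\lambda_i-\lambda_j},\qquad\frac{\sigma_i+\sigma_j}{\lambda_i+\lambda_j}\qquad(i<j).$$
Fix $\iota>0$, and call $i$ *large* if $\sigma_i>\iota$. There are at most $C_0r/\iota$ large indices.

*Pairs containing a large index.* Let $m(\lambda)=\int(\lambda-x)^{-1}$, integrated against the semicircle law on $[-2s,2s]$. Then $-m'=m/\sqrt{\lambda^2-4s^2}$ and $m(2s)=1/s$.

A large index has $\lambda_i\ge2s+c\iota$. By (Y2), its total contribution to $\operatorname{tr}(D^2-D)$ is
$$2n\Big[\sigma_im(\lambda_i)\Big(\frac{\sigma_i}{\sqrt{\lambda_i^2-4s^2}}-1\Big)+o(1)\Big].$$
Up to a negligible smoothing error, $\lambda_i=\sigma_i+\tau P$ with $P=p(\gamma\sigma_i)$. By $\tau\gamma\le2$ and (H2),
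$$\lambda_i^2-\sigma_i^2=2\tau\sigma_iP+\tau^2P^2\ge\tau^2(\gamma\sigma_iP+P^2)\ge\tau^2\ge4s^2-o(1).$$
So each large index contributes at most $o(n)$. Double counting of pairs of large indices costs $O(r^2/\iota^2)=o(N)$. Hence
$$[\operatorname{tr}(D^2-D)]_+\le C_3\mathcal N+o(N),$$
where $\mathcal N$ counts the eigenvalues above $1$ that involve no large index.

*The remaining pairs.* Let $\zeta(Y)$ have the singular vectors of $Y$ and singular values $\zeta_i=\min(\sigma_i,\iota)$. Then $\|\zeta\|^2\le C\iota r$, and (Y3) gives
$$\langle Y,\zeta\rangle\le2s\|\zeta\|_*+C\sqrt\iota\,r.\tag{10}$$

Choose $\Lambda$ with $1+\Lambda=\exp(4C_3)$. The map $Y\mapsto Y+\Lambda\zeta(Y)$ is Lipschitz. It is injective, being the gradient of a strictly convex function. Therefore
$$\int\varphi(Y+\Lambda\zeta)\det(I+\Lambda\nabla\zeta)\,dY\le1.\tag{11}$$
By (10) and $|\langle A^*,\zeta\rangle|\le\iota r$,
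$$\varphi(Y+\Lambda\zeta)\ge\varphi(Y)\exp\big(-2n\Lambda\|\zeta\|_*/s-C\sqrt\iota\,N\big).\tag{12}$$

All eigenvalues of $\nabla\zeta$ are nonnegative, and they include the $\mathcal N$ eigenvalues counted above. Consider also the pairs with $\lambda_i\ge\tau$ and $\lambda_j\le2s-\iota^{1/5}$. Their eigenvalues are at most $2\iota^{4/5}$, so they are not among those $\mathcal N$.

For these pairs $\zeta_j=O(\sqrt\mu)$. By (Y2), the sum of their eigenvalues for a given $i$ is at least
$$2n\zeta_i\Big(\frac1s-C\iota^{1/10}-C\iota^{-2/5}(\lambda_i-2s)_+\Big)-O\big(n\sqrt\mu\,\iota^{-1/5}\big).$$
Indices with $\lambda_i<\tau$ contribute only $O(n\sqrt\mu)$ to $\|\zeta\|_*$. Summing over $i$, and using (10) and $\log(1+x)\ge x-x^2$, we get
$$\det(I+\Lambda\nabla\zeta)\ge(1+\Lambda)^{\mathcal N}\exp\big(2n\Lambda\|\zeta\|_*/s-C\iota^{1/10}N\big).\tag{13}$$

Inserting (12) and (13) into (11) gives
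$$\int_{\mathcal Y_{s,\tau}}\exp(4C_3\mathcal N)\,\varphi\,dY\le\exp(C\iota^{1/10}N).$$
Since $\iota$ is arbitrary, the lemma follows. ∎

### C.2 Proof of Theorem 3.2

Here $(1-p^2)/x=p(1+p)/2$, which gives (H1) and (H2). Also $w+1/w=2(1-p+p^2)/p$, and we must bound
$$4(p-w)^2-w^2=(2p-3w)(2p-w).$$

If $p\ge1/2$, then $8p^2+3\le12p$. This is equivalent to $w\ge2p/3$, so the product is nonpositive.

If $p\le1/2$, we use $w\ge p/(2(1-p+p^2))\ge p/2$. The product is then at most
$$\frac{3p^2(1-2p)^2}{4(1-p+p^2)}\le\frac1{64}.\qquad∎$$

### C.3 Proof of Theorem 3.3

**The profile.** The function $1-(1+a)^{-2\ell}$ is concave in $a$, vanishes at $0$, and is at most $2\ell a$. This gives (H1) and (H2).

At a fixed value $p=\exp(-t)$, we have $xp=2\ell(\exp(2t/\ell)-\exp(t/\ell))$, which decreases in $\ell$. So $w$ increases in $\ell$. Since $w\le p$, the expression in Definition 2.1 decreases.

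For $L=3$ it suffices to show that $w\ge p-0.4$. With $z=1/p\in[1,2.5]$, this is equivalent to
$$2z(z-1)(1-0.4z)+z^{-2}\le1.16 .$$
The cubic is at most $0.821$, which settles $z\ge1.72$. On $[1,1.72]$ the derivative of the left side is concave, negative at $1$ and positive at $1.72$. So the maximum on this interval is at an endpoint, where the inequality holds. Hence $\delta(p_3)\le2+4(0.4)^2=2.64$.

**Weight decay dominates $h_\gamma$.** The envelope theorem gives
$$\psi_\gamma(\sigma)=\min_{a\ge0}\big\{\sigma(1+a)^{-\ell}+\ell^2a^2/\gamma\big\}.$$
The function $t\mapsto\psi_\gamma(\exp t)$ is increasing and convex, because $xp_L(x)$ increases. By Horn's product inequalities, $(\sigma_i(A))_i$ is weakly log-majorized by the sequence
$$\sigma_i(W_{\rm out})\,\sigma_i(W_{\rm in})\prod_j\big(1+(\sigma_i(I+B_j)-1)_+\big).$$
With the AM–GM inequality, this gives
$$h_\gamma(A)\le\tfrac12\|W_{\rm in}\|^2+\tfrac12\|W_{\rm out}\|^2+\frac\ell\gamma\sum_{i,j}(\sigma_i(I+B_j)-1)_+^2\le H_\gamma.\tag{14}$$

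**End points of stages.** Each objective is a coercive polynomial. Gradient descent with a small step therefore converges (Absil et al., 2005). Almost surely, the limit is a second-order critical point (Panageas and Piliouras, 2017).

Let $\gamma>0$, $R_j=I+B_j$ and $\lambda=2\ell/\gamma$. The first-order conditions give
$$W_{\rm in}W_{\rm in}^\top=\lambda R_1^\top B_1,\qquad R_{j+1}^\top B_{j+1}=B_jR_j^\top,\qquad W_{\rm out}^\top W_{\rm out}=\lambda B_\ell R_\ell^\top .$$
By induction, each $R_j$ is symmetric, and $R_j^2-R_j$ is one fixed positive semidefinite matrix. So every eigenvalue of $R_j$ is at least $1$ or at most $0$.

An eigenvalue at most $0$ leaves a gap of at least $\ell/\gamma$ in the second inequality of (14). Thus, if $H_\gamma<h_\gamma(A)+\ell/\gamma$, all $B_j$ equal one matrix $B\succeq0$.

In that case, let $a_i$ be the positive eigenvalues of $B$. Then
$$A=\sum_i\lambda a_i(1+a_i)^{\ell+1}u_iv_i^\top$$
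is a singular value decomposition, and $H_\gamma=h_\gamma(A)$. Put $G=-\nabla g(A)/\beta$. The first-order conditions for the outer layers give
$$Gv_i=p_L(\gamma\sigma_i)u_i,\qquad G^\top u_i=p_L(\gamma\sigma_i)v_i.$$

If $A$ is singular, take a unit vector $z\in\ker B$ and any unit vectors $u,v$. Add $tuz^\top$ to $W_{\rm out}$ and $tzv^\top$ to $W_{\rm in}$. This adds $t^2uv^\top$ to $A$ and $t^2$ to $H_\gamma$. The second-order condition gives $\|G\|_{\rm op}\le1$.

Hence $G\in\partial h_\gamma(A)$, so $A$ is stationary with $\mu=0$. In stage $0$ the same argument applies with $R_j=I$ and $W_{\rm in}W_{\rm in}^\top=W_{\rm out}^\top W_{\rm out}$. It shows that $A$ minimizes $g+\beta\|\cdot\|_*$.

**Conclusion.** Repeat the induction of Section C.1, tracking the quantity
$$\frac{g+\beta H_\gamma}{\beta r}-\Phi_\gamma^* .$$
It decreases within a stage, and rises by at most $\Delta/4+o(1)$ between stages. By (14) it dominates the excess. It also keeps the iterates feasible, since $g\le C\beta r$.

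This quantity stays below $3C_2\Delta$. By Lemma C.3(iv), $H_\gamma-h_\gamma(A)\le4C_2r\Delta$, which is less than $\ell/\Gamma$ when $K$ is large. So the end point of each stage is stationary, and there $H_\gamma=h_\gamma(A)$ and $g/\beta=o(1)$. Proposition C.4 applies to it, and the induction closes as before.

At the last end point, $\|v\|\le\|X^\top v\|=\beta\|G\|\le\beta\sqrt n$. Inequality (4) holds without its last term. Together with (5), this gives $\|A-A^*\|\le C\beta\sqrt n\le\beta n$. ∎
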